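# Worst-Case Standard Errors of c-Statistics for Paired Comparison Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The winner-loser and strong-weak c-statistics measure how well a paired comparison model discriminates between outcomes. Their standard errors have been approximated by treating the team strengths as known, which gives the rate $N^{-1/2}$ for $N$ games. We show how badly this approximation can fail for a correctly specified Bradley-Terry model with $m$ teams and bounded strengths. When $m\lesssim N\lesssim m^{3/2}/\sqrt{\log m}$, the largest standard error over all schedules has exact order $\sqrt{m/N}$ for both statistics. Here the model is fitted by maximum likelihood, extended in the usual way when no finite estimate exists. In a slightly narrower range, the lower bound holds up to a factor $\sqrt{\log m}$ on schedules where a finite estimate exists with high probability. We also show that the rate $N^{-1/2}$ fails on some schedule whenever $m\lesssim N=o(m^3)$. These schedules are very unbalanced, but for smaller $N$ the rate also fails on a nearly balanced circular schedule.

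## 1. Introduction

Paired comparison data record which of two objects is preferred, or which of two teams wins, and are commonly analyzed with the model of Bradley and Terry (1952). Huo and Glickman (2022) extended ROC analysis to such data through the winner-loser (WL) and strong-weak (SW) curves. The areas under these curves, called c-statistics, depend on the estimated strengths through a ranking of the games. To obtain standard errors, Huo and Glickman replaced the estimated ranking by the true one. In their simulations with ten teams, the standard errors of the estimated and true statistics both decreased like $N^{-1/2}$.

Related work gives some support to this replacement. For binary regression in fixed dimension, Hsu and Lieli (2021) note that, under regularity conditions, estimating a correctly specified index has no first-order effect on the area under the curve. Park and Lee (2026) obtain deterministic limits for the in-sample area when the number of Gaussian predictors is proportional to the sample size. On general schedules, errors in Bradley-Terry strengths have been studied through electrical networks (Hendrickx, Olshevsky and Saligrama, 2020), and Han, Luo and Xu (2026) bound them by a resistance term plus a global nonlinear term. To our knowledge, the worst-case variability of the c-statistics has not been determined.

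In this paper, we construct schedules on which the standard errors are of order $\sqrt m$ times $N^{-1/2}$, and we show that this factor cannot be exceeded. The lower bounds are the main contribution. They concern variation about the mean, so subtracting the bias would not remove them.

Section 2 introduces the model and the statistics. Section 3 presents three constructions, and Section 4 gives the matching upper bound. Section 5 applies the results to measures of parity, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. The Bradley-Terry model and its c-statistics

Consider $m\ge2$ teams with strengths $\mu_1,\dots,\mu_m$. A *schedule* fixes in advance the number $n_{ij}$ of games between teams $i$ and $j$, and $N=\sum_{i<j}n_{ij}$. We assume that the graph of pairs that meet is connected. Games are independent, and $i$ defeats $j$ with probability $p_{ij}=F(\mu_i-\mu_j)$, where $F(x)=1/(1+e^{-x})$. Let $w_{ij}$ be the number of wins of $i$ over $j$.

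Direct an edge from the winner to the loser of each game. A finite maximum likelihood estimate (MLE) exists exactly when this graph is strongly connected (Ford, 1957). Otherwise we use the limiting fit, which goes back to Zermelo (1929). The model is fitted within each strongly connected component, and the winner of a game between components receives fitted probability one. In either case the *residuals* $t_{ij}=w_{ij}-n_{ij}\hat p_{ij}$ satisfy

$$t_{ij}=-t_{ji},\qquad \sum_j t_{ij}=0. \tag{2.1}$$

For a game $g$, let $\hat q_g=\max\{\hat p_g,1-\hat p_g\}$. Let $S_g$ be $1$ if the fitted favorite wins, $0$ if it loses, and $1/2$ if $\hat q_g=1/2$. With $H(x)=(1+\operatorname{sgn}x)/2$, the identities in Section 4.1 of Huo and Glickman (2022) read

$$\hat c^{w\ell}=\frac2{N^2}\sum_{g,h}S_gH(\hat q_g-\hat q_h),\qquad \hat c^{sw}=\frac{\hat c^{w\ell}-\omega^2}{2\omega(1-\omega)},\qquad \omega=\frac1N\sum_gS_g. \tag{2.2}$$

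We set $\hat c^{sw}=1/2$ if $\omega\in\{0,1\}$. Both statistics lie in $[0,1]$. The first is the average value obtained by drawing two games with replacement and recording $S$ for the one with the larger $\hat q$, breaking ties at random.

Throughout, s.e. denotes the exact standard deviation. Let $q_g=\max\{p_g,1-p_g\}$ and $A_g=\sum_hH(q_g-q_h)$. The known-strength formula for the standard error of the WL-c-statistic is

$$\frac2{N^2}\Big(\sum_gA_g^2\,q_g(1-q_g)\Big)^{1/2}\le\frac1{\sqrt{3N}}. \tag{2.3}$$

The inequality holds because $\sum_gA_g^2$ is a midpoint sum for $\int_0^Nx^2dx$, and so is at most $N^3/3$.

We write $\beta=\log4$. Our examples have all strengths in $[0,\beta]$, so every true winning probability lies in $[1/5,4/5]$.

## 3. Lower bounds for the standard errors

### 3.1 Difficulties with estimated rankings

By (2.1), residuals flow through the schedule like an electric current, and fitted strengths act as potentials. The MLE exaggerates differences between teams that are compared through many lightly observed intermediaries. This is the incidental parameter bias of Neyman and Scott (1948), in the form studied by Andersen (1973) and Breslow (1981). Around a cycle, the bias acts as a battery and sustains a current.

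Two pairs of teams can therefore have nearly equal fitted probabilities but systematically different winning percentages. Their order then matters in (2.2). If a few games control the current, those games can reverse many such orders at once.

### 3.2 A circular schedule

Place an even number $m$ of teams around a circle, with strengths alternating between $\beta$ and $0$. Let neighboring pairs alternately play $n$ and $5n$ games, and reduce one of the $n$-game series to a single game. Two teams then play $5n+1$ games each, and all the others play $6n$.

**Theorem 3.1.** *Suppose $m\to\infty$, $n/\log m\to\infty$ and $n/m\to0$. On the circular schedule, a finite MLE exists with probability tending to one. For an absolute constant $\eta>0$ and all large $m$,*

$$\min\{\mathrm{s.e.}(\hat c^{w\ell}),\ \mathrm{s.e.}(\hat c^{sw})\}\ge\eta\, n^{-3/2}.$$

Since $N\sim3mn$, the bound exceeds (2.3) by a factor of order at least $\sqrt m/n$, which diverges when $n=o(\sqrt m)$. The proof shows that the single game alone produces this much variation.

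### 3.3 Schedules with the largest standard errors

To obtain the largest possible order, we use two divisions that share one team. In the first, a steady current separates the fitted probabilities from the winning percentages. In the second, two short series control the current and move all the fitted probabilities together.

**Theorem 3.2.** *There are absolute constants $\eta,C>0$ with the following property. Let $m\ge2$, $k\ge1$ and $N$ be integers with*

$$Ck^3m\le N\le\frac{m^{3/2}}{Ck^{3/2}\sqrt{\log m}}.$$

*Then there are strengths in $[0,\beta]$ and a schedule with $m$ teams and $N$ games, in which every pair that meets plays at least $k$ games, such that*

$$\min\{\mathrm{s.e.}(\hat c^{w\ell}),\ \mathrm{s.e.}(\hat c^{sw})\}\ge\eta\sqrt{\frac m{kN}}.$$

### 3.4 The number of games needed for the usual rate

Replacing the second division by one long series gives a smaller bound over a much wider range.

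**Theorem 3.3.** *Theorem 3.2 remains true if its range is replaced by $Ck^5m\le N\le m^3/(Ck)$ and its lower bound by $\eta\,k^{-1/4}(m/N)^{3/4}$.*

In both theorems, the probability that some series is won entirely by one team is at most $m^2(4/5)^k$. For $k=\lceil14\log m\rceil$, a finite MLE therefore exists with probability at least $1-1/m$. The proofs use events whose probabilities are bounded away from zero. Hence, for this $k$, the bounds hold however the statistics are defined when the MLE does not exist.

Ties among the true strengths are also inessential, because on a fixed schedule the standard errors are continuous in $\mu$.

## 4. Upper bound for the standard errors

**Theorem 4.1.** *For every schedule and all strengths, $\mathrm{s.e.}(\hat c^{w\ell})\le C\sqrt{m/N}$, where $C$ is an absolute constant. If $|\mu_i-\mu_j|\le B$ for every pair that meets, the same bound holds for $\hat c^{sw}$ with $C$ depending only on $B$.*

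Taking $k=1$ in Theorems 3.2 and 3.3 now gives the main conclusion.

**Corollary 4.2.** *For either c-statistic, let $\sigma(m,N)$ be the supremum of its standard error over schedules with $m$ teams and $N$ games and over strengths in $[0,\beta]$. There is an absolute constant $C$ such that*

$$\sigma(m,N)\asymp\sqrt{m/N}\qquad\text{for}\quad Cm\le N\le \frac{m^{3/2}}{C\sqrt{\log m}}.$$

*Moreover, $\sqrt N\,\sigma(m,N)\to\infty$ whenever $N\ge Cm$ and $N/m^3\to0$.*

Fitting $m$ parameters does not by itself cause this inflation. Let $c^{\max}$ be the maximum of the WL-c-statistic over all choices of ratings. For fixed ratings, the statistic is affine in the outcomes. As in (2.3), its squared coefficients sum to at most $4/(3N)$. If $c^{\max}_g$ is the value after resampling game $g$, the Efron-Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives

$$\operatorname{Var}(c^{\max})\le E\sum_g(c^{\max}-c^{\max}_g)_+^2\le\frac4{3N}$$

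on every schedule. The inflation arises because the ratings maximize the likelihood but are evaluated through ranks.

## 5. Applications

Huo and Glickman (2022) compare parity across leagues using $\sqrt G\,(\hat c-1/2)$, where $G$ is the number of games per team. For a general schedule, take $G=2N/m$. Formula (2.3) suggests that the standardized WL index has standard error at most $\sqrt{2/(3m)}$, so that it would be very precise in a large league.

By Theorem 4.1, its standard error is always bounded by a constant. By Theorem 3.2, it need not tend to zero, even when $m$ and $G$ both tend to infinity. Any guarantee of precision for large leagues must therefore use more than the growth of $m$ and $G$. Our results do not imply that the values reported for the four professional leagues are unreliable, since their schedules are quite different from ours.

## 6. Conclusions

This paper shows that known-strength standard errors cannot be extended to estimated c-statistics on arbitrary schedules. In the range of Corollary 4.2, the worst-case loss relative to $N^{-1/2}$ is exactly of order $\sqrt m$. An unbounded loss persists as long as $N=o(m^3)$.

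Two questions remain open. Above the range of Corollary 4.2 our bounds do not match, and we have not shown that $N\gtrsim m^3$ is sufficient for the rate $N^{-1/2}$. We also have not determined whether that rate holds uniformly in $m$ for complete round robins.

## Appendix A. Proofs in Section 3

### A.1 Proof of Theorem 3.1

Call the series of $n$ games *short* and those of $5n$ games *long*. Let $w$ and $w'$ denote the stronger team's wins in a short and a long series. By Hoeffding's inequality, with probability tending to one all the corresponding winning percentages lie in $[0.7,0.9]$. We work on this event, on which the MLE is finite.

Let $y\sim\mathrm{Bernoulli}(4/5)$ indicate that the stronger team wins the single game. By (2.1), one residual $t$ runs around the circle. The stronger teams have fitted probabilities $(w-t)/n$, $(w'+t)/(5n)$ and $y-t$. Fitted logits sum to zero around the circle, so

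$$U(t)+\operatorname{logit}(y-t)=0,\qquad U(t)=\sum_{\rm short}\operatorname{logit}\frac{w-t}n-\sum_{\rm long}\operatorname{logit}\frac{w'+t}{5n}. \tag{A.1}$$

The left side is decreasing in $t\in(y-1,y)$.

To evaluate $U$, modify the logit outside $[0.6,0.95]$ so that it has three bounded derivatives. For large $n$ this changes nothing on our event. For fixed $|t|\le1$, Taylor expansion shows that the short and long terms have means

$$\beta+\frac{25}{4n}(0.3-t)+o(1/n)\qquad\text{and}\qquad\beta+\frac5{4n}(0.3+t)+o(1/n),$$

and variances $O(1/n)$. Since $m/n\to\infty$,

$$U(t)=\frac{15m}{4n}\Big(\frac15-t+o_P(1)\Big).$$

Thus the root of (A.1) tends in probability to $1/5$ when $y=1$, and to $0$ from below when $y=0$.

Now change $y$ from $0$ to $1$, holding the other games fixed. The favorites in the short and long series do not change, nor does the order among series of one type. A short series ranks above a long one exactly when $5w-w'>6t$. With probability tending to one, this condition changes from $5w-w'\ge0$ to $5w-w'\ge2$.

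A reversal with $5w=w'$ has no effect in (2.2). A reversal with $5w-w'=1$ lowers the recorded winning percentage by $1/(5n)$. If $\Xi$ counts the reversals of the second kind, $\hat c^{w\ell}$ decreases by

$$\frac{2n\,\Xi}{N^2}+O(1/N).$$

The local limit theorem for binomials gives $\gamma=P(5w-w'=1)\asymp n^{-1/2}$. We have $E\Xi\sim m^2\gamma/4$. Also $\operatorname{Var}\Xi=O(m^3\gamma)$, because terms that share no series are independent. Hence $\Xi/E\Xi\to1$ in probability, and the decrease is of order $n^{-3/2}\gg1/N$.

Meanwhile $\omega$ changes by at most $1/N$ and stays away from $0$ and $1$. By (2.2), $\hat c^{sw}$ also changes by order $n^{-3/2}$. Taking the conditional variance in $y$ completes the proof. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

Consider any sequence of triples $(m,N,k)$ along which the assumed inequalities hold with $C\to\infty$. It suffices to show that the ratio of each standard error to the claimed rate has a positive lower limit. Indeed, if a theorem failed for $C=j$ and $\eta=1/j$ for every $j$, its counterexamples would form such a sequence.

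In both cases $m\to\infty$, $k=o(m^{1/3})$, $N/(km)\to\infty$ and $N=o(m^3)$.

#### Residuals through an intermediate team

Let teams $u$ and $v$ have strengths $\beta$ and $0$. A *link* from $u$ to $v$ is a team of strength $\beta/2$ that plays $k$ games against each of them and no other games. Let $W_1$ count the wins of $u$ over the link, and $W_2$ the wins of the link over $v$. These are independent $\mathrm{Bin}(k,2/3)$ variables.

Suppose $u$ and $v$ lie in one strongly connected component, and put $V=\hat\mu_u-\hat\mu_v$. By (2.1), both series carry the same residual $t=\iota(V)$. If the link wins all or loses all of its games, then $\iota\equiv0$. Otherwise $\iota(V)$ is the unique solution of

$$\operatorname{logit}\frac{W_1-t}k+\operatorname{logit}\frac{W_2-t}k=V.$$

Thus $\iota$ is nonincreasing and $(k/8)$-Lipschitz on $\mathbb R$.

Put $\rho=e^{V/2}$, $D=(W_1-W_2)/2$ and $z=(W_1+W_2)/2-\iota(V)\in[0,k]$. In both cases $z^2-D^2=\rho^2\{(k-z)^2-D^2\}$. Factoring $z^2-\rho^2(k-z)^2$ gives

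$$\iota(V)=\frac{W_1+W_2}2-kF(V/2)+\frac{(\rho-1)D^2}{z+\rho(k-z)}.$$

Let $V_1=\beta+1/(5k)$ and fix $V\in[\beta,V_1]$. Then $2\le\rho\le3$, so the last term lies between $D^2/(2k)$ and $2D^2/k\le|D|$. Also $ED^2=k/9$ and $0\le k\{F(V/2)-2/3\}\le1/40$. Consequently

$$\tfrac1{36}\le E\iota(V)\le\tfrac29,\qquad\operatorname{Var}\iota(V)\le k. \tag{A.2}$$

A *bundle* of size $K$ consists of $K$ links from $u$ to $v$. Its total residual $J(V)$ is a sum of $K$ independent copies of $\iota(V)$. A bundle places $u$ and $v$ in one component except with probability at most $2(8/9)^K$.

#### The first division

Set $K=\lfloor m/4\rfloor$ and $L=\lfloor\sqrt{N/(4km)}\rfloor$, so that $L\to\infty$ and $L=o(m)$. Take teams $u_0,\dots,u_L$ with strengths $\beta(1-i/L)$. Let consecutive teams play $n$ games, and add a bundle of size $K$ from $u_0$ to $u_L$.

The second division, specified below, shares only $u_0$ with the first. It will have at most $m/4+o(m)$ teams and $(1/2+o(1))N$ games. Each remaining team plays $k$ games against $u_0$. We take $n$ as large as the total $N$ permits, and give the fewer than $L$ spare games to one of these remaining series. By (2.1), those series have zero residual. Then

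$$nL\sim N/2,\qquad n/L\sim2km,\qquad n\sim\sqrt{kmN}.$$

Let $\bar y_e$ be the stronger team's winning percentage in the $e$th series of the path. Its mean is $p=F(\beta/L)$. By Chebyshev's inequality, $\max_e|\bar y_e-p|\le1/8$ with probability tending to one. On that event, if $T$ is the residual through the bundle,

$$\hat p_e=\bar y_e+T/n,\qquad T=J(U(T)),\qquad\text{where now}\quad U(t)=\sum_e\operatorname{logit}(\bar y_e+t/n).$$

Choose $V^*\in(\beta,V_1)$ such that

$$n\{F(V^*/L)-p\}=EJ(V^*).$$

Such a point exists by (A.2) and continuity. At $\beta$ the left side is zero, while at $V_1$ it is asymptotic to $m/10$, which exceeds $2K/9$. Write $T^*=EJ(V^*)$, $q=F(V^*/L)$ and $\delta=q-p$. Then $q\to1/2$, $q-1/2>\delta$, and

$$\delta=T^*/n\asymp\sqrt{m/(kN)}. \tag{A.3}$$

Taylor expansion around $q$ gives

$$U(T^*)-V^*=\frac{\sum_e(\bar y_e-p)}{q(1-q)}+O\Big(\sum_e(\bar y_e-p)^2\Big)=O_P\big(\sqrt{L/n}\big).$$

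The function $t-J(U(t))$ increases with slope at least one and vanishes at $T$. Therefore

$$|T-T^*|\le|T^*-J(V^*)|+\frac{kK}8|U(T^*)-V^*|=O_P(\sqrt{km}),$$

and hence

$$T/n=\delta+O_P(N^{-1/2}). \tag{A.4}$$

#### The second division for Theorem 3.2

Set

$$d=\lceil20k\log m\rceil,\qquad K'=\lfloor m/(8d)\rfloor,\qquad r=\lfloor K'/100\rfloor,\qquad M=2\lceil N/(4r)\rceil.$$

The assumed range gives $k=o(m^{1/9})$ and $r\asymp m/(k\log m)$. It also gives $k=o(r)$, $r=o(n)$, $M\to\infty$ and

$$\frac M{\sqrt r}=o(\log m),\qquad\frac{dk}{K'}\to0,\qquad\frac{\delta^2r}{m^{1/3}}\to\infty,\qquad\frac{km}N=o(\delta). \tag{A.5}$$

Take a new team $v$ of strength $\beta$, and join it to $u_0$ by three branches with no other teams in common.

1. The *main path* consists of $M$ series of $r$ games. Its strengths alternate between $\beta$ and $\beta-\operatorname{logit}p'$, where $p'=q-1/(2\sqrt r)>1/2$.
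2. The first *chain* starts at $u_0$ and has $d$ stages. Each stage is a bundle of size $K'$ leading to a new team of strength $0$, which then plays $kK'$ games against a new team of strength $\beta$. The last team of the chain plays $r$ games against $v$ and wins $X_1\sim\mathrm{Bin}(r,1/2)$ of them.
3. The second chain is a copy of the first running from $v$ to $u_0$, with final count $X_2$.

Only $O(km)$ games of the whole schedule lie outside the main path and the path of the first division. With probability tending to one, all teams of this division other than links lie in one component. We work on this event.

#### Control of the residual on the main path

Let $t_1,t_2$ be the residuals along the two chains, each in its own direction. The last series of chain $i$ has fitted probability $(X_i-t_i)/r$. Thus $\varepsilon_i=X_i-t_i>0$, and in particular $t_i<r$.

By (A.2) and Chebyshev's inequality, except with probability $O(dk/K')$, every stage satisfies two conditions:

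- its bundle has $J(V_1)>K'/72>r$;
- its team of strength $0$ wins a fraction at least $1/5-1/(400k)$ of the $kK'$ games.

Since $J$ is nonincreasing, the fitted strength drops by more than $V_1$ across each bundle. In the following series, the team of strength $0$ has fitted probability at least

$$\frac15-\frac1{400k}-\frac r{kK'}\ge\frac15-\frac1{80k}.$$

The logit of this number is at least $-\beta-1/(10k)$, because the derivative of the logit is at most $8$ on $[3/16,1/5]$. So the fitted strength drops by at least $1/(10k)$ in each stage, and by at least $2\log m$ over the $d$ stages.

With $\Delta=\hat\mu_{u_0}-\hat\mu_v$, and using $\operatorname{logit}x\ge\log x$, we obtain

$$\Delta\ge2\log m+\log(\varepsilon_1/r),\qquad-\Delta\ge2\log m+\log(\varepsilon_2/r). \tag{A.6}$$

Put $\tau=X_2-X_1$. By (2.1) at $v$, the residual along the main path from $u_0$ is $t_0=t_2-t_1=\tau+\varepsilon_1-\varepsilon_2$. Let $\bar y'_f$ be the stronger team's winning percentage in its $f$th series. The corresponding fitted probability is $\hat p'_f=\bar y'_f+(-1)^ft_0/r$, and $\Delta=U_0(t_0)$ for the decreasing function

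$$U_0(t)=-\sum_{f=1}^M(-1)^f\operatorname{logit}\{\bar y'_f+(-1)^ft/r\}.$$

At $t=\tau$, all the arguments lie in $[1/4,3/4]$ with probability tending to one. Since $M$ is even, the terms $\operatorname{logit}p'$ cancel, so $U_0(\tau)=O_P(M/\sqrt r)=o_P(\log m)$.

If $t_0>\tau+1$, then $\varepsilon_1>1$, and (A.6) gives $U_0(\tau)\ge\Delta>\log m$. If $t_0<\tau-1$, then $\varepsilon_2>1$, and similarly $U_0(\tau)<-\log m$. We conclude that

$$P(|t_0-\tau|\le1)\to1. \tag{A.7}$$

#### Final step for Theorem 3.2

By Hoeffding's inequality and (A.5), uniformly in $e$ and $f$,

$$\bar y_e=q-\delta+o_P(\delta),\qquad\bar y'_f=q+o_P(\delta).$$

By (A.4) and (A.7), all $\hat p_e$ and $\hat p'_f$ equal $q+o_P(\delta)$. They therefore all exceed $1/2$ with probability tending to one.

Each of the two paths holds a fraction $1/2+o(1)$ of the games, and together they hold a fraction $1-o(\delta)$. With $\Theta=(LM)^{-1}\sum_{e,f}H(\hat p_e-\hat p'_f)$, formula (2.2) yields

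$$\hat c^{w\ell}=q-\frac\delta4-\frac\delta2\,\Theta+o_P(\delta),\qquad\omega=q-\frac\delta2+o_P(\delta). \tag{A.8}$$

Since $\omega\to1/2$, it follows that $\hat c^{sw}$ equals a deterministic number minus $\delta\Theta$, up to $o_P(\delta)$.

Let $Z_m=2\tau/\sqrt r$, which converges in distribution to $N(0,2)$. By (A.7), uniformly in $f$,

$$2\sqrt r(\hat p'_f-q)=-1+2\sqrt r(\bar y'_f-p')+(-1)^fZ_m+o_P(1).$$

For each parity of $f$, the empirical distribution function of $2\sqrt r(\bar y'_f-p')$ converges uniformly in probability to the standard normal distribution function $\Phi$. By (A.4) and $r=o(n)$, the average of $\sqrt r\,|\hat p_e-q|$ over $e$ is $o_P(1)$. Hence

$$\Theta=\tfrac12\{\Phi(1+Z_m)+\Phi(1-Z_m)\}+o_P(1).$$

This continuous function of $Z_m$ equals $\Phi(1)$ at zero and tends to $1/2$ at infinity. Thus each statistic, after deterministic centering and division by $\delta$, has a nondegenerate limiting distribution.

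Fatou's lemma, applied to the squared difference of two independent copies, gives $\liminf\mathrm{s.e.}/\delta>0$. By (A.3), Theorem 3.2 follows. ∎

#### Final step for Theorem 3.3

Now let the second division consist of one team of strength $\beta-\operatorname{logit}q$, which plays $N_0=\lfloor N/2\rfloor$ games against $u_0$. The fraction $x$ won by $u_0$ is also the fitted probability, and it does not affect the rest of the fit. Resample these games to obtain $x'$, and mark the resulting statistics with primes. For either statistic,

$$\operatorname{Var}(\hat c)\ge\tfrac12E(\hat c'-\hat c)^2. \tag{A.9}$$

By (A.4), independence and the central limit theorem, there is a constant $b>2$ for which the event

$$\sqrt N\,|T/n-\delta|\le b-2,\qquad\sqrt N(q-x)\in[b,2b],\qquad\sqrt N(x'-q)\in[b,2b]$$

has probability bounded away from zero. We work on this event. Since $\delta\sqrt N\to\infty$, we have $x>1/2$ and $T/n\sim\delta$.

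Let $\zeta_e=\operatorname{sgn}(\hat p_e-1/2)$. The average of $S_g$ in series $e$ is $\hat q_e-\zeta_eT/n$. In (2.2), the comparisons of that series with the new one therefore contribute

$$\frac{2nN_0}{N^2}\Big\{\max(\hat q_e,x)-\zeta_e\frac TnH(\hat q_e-x)\Big\}.$$

Only $O(km)$ games lie outside the path and the new series. Hence

$$(\hat c^{w\ell})'-\hat c^{w\ell}=\frac{(1+o(1))\delta}{2L}\sum_e\zeta_e\{H(\hat q_e-x)-H(\hat q_e-x')\}+O\Big(\frac1{\sqrt N}+\frac{km}N\Big). \tag{A.10}$$

Each summand lies in $[-1,1]$. It equals $1$ if $|\bar y_e-p|\le N^{-1/2}$. It can be negative only if $|\bar y_e-(1-q-\delta)|\le3bN^{-1/2}$.

On the scale of $\sqrt n(\bar y_e-p)$, both windows have width of order $L^{-1/2}$. The first is centered at zero. The second is centered at distance $\sqrt n(2q-1)\ge2\delta\sqrt n$, which diverges because $\delta^2n\asymp\{m^3/(kN)\}^{1/2}$.

The Berry-Esseen error is $O(n^{-1/2})=o(L^{-1/2})$. So the number of series in the first window is binomial with mean of order $\sqrt L$, while the number in the second has mean $o(\sqrt L)$. Outside an event of vanishing probability, the sum in (A.10) is thus at least a constant times $\sqrt L$.

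The main term of (A.10) is then at least of order

$$\delta/\sqrt L\asymp k^{-1/4}(m/N)^{3/4}.$$

This dominates $N^{-1/2}$ because $kN=o(m^3)$, and it dominates $km/N$ because $k^5m=o(N)$. Finally, $\omega'-\omega=O(N^{-1/2})$ and $\omega\to1/2$ in probability. By (2.2), $\hat c^{sw}$ also changes by at least this order. Inequality (A.9) completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

#### Error of the fitted probabilities

Orient each game $g$ arbitrarily, with outcome $y_g$ and pairing vector $x_g=e_i-e_j$. We need the auxiliary bound

$$E\sum_g(\hat p_g-p_g)^2\le2m. \tag{B.1}$$

The bound of Chardon, Pathak and Zhivotovskiy (2026) for general logistic designs gives this with an additional factor of order $\log(eN/m)$. Standard entropy and Fourier estimates remove that factor here.

Let $\kappa_g$ be the Kullback-Leibler divergence of $\mathrm{Bernoulli}(\hat p_g)$ from $\mathrm{Bernoulli}(p_g)$, and let $\Lambda=\sum_g\kappa_g$. Let $P$ and $\hat P$ be the product laws with probabilities $p$ and $\hat p$, and let $s$ be the vector of win totals. By (2.1),

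$$\log\frac{\hat P(y)}{P(y)}-\Lambda=\sum_g(y_g-\hat p_g)(\operatorname{logit}\hat p_g-\operatorname{logit}p_g)=0,$$

where the sum is over games within components. Any other outcome with totals $s$ is obtained from $y$ by reversing directed cycles, which changes neither probability. Hence $\Lambda=\log\{\hat P(s)/P(s)\}$.

Put $v_g=p_g(1-p_g)$ and $\Sigma=\operatorname{Cov}(s)=\sum_gv_gx_gx_g^\top$, and define $\hat v_g$ and $\hat\Sigma$ from $\hat p$ in the same way. Adding independent uniform noise on the unit cube to $s$ turns its entropy into a differential entropy. Gaussian laws maximize differential entropy for a given covariance, so

$$-E\log P(s)\le\tfrac12\log\{(2\pi e)^m\det(I+\Sigma)\}.$$

For $\theta\in[-\pi,\pi]^m$ and $z_i=|\theta_i|/\pi-1/2$, we have $1-\cos(\theta_i-\theta_j)\ge2(z_i-z_j)^2$. Fourier inversion gives

$$\hat P(s)\le\int_{[-\pi,\pi]^m}e^{-\sum_g\hat v_g(1-\cos x_g^\top\theta)}\frac{d\theta}{(2\pi)^m}\le\int_{[-\frac12,\frac12]^m}e^{-2z^\top\hat\Sigma z}dz\le\frac{(\pi e/2)^{m/2}}{\det(I+\hat\Sigma)^{1/2}}.$$

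The last step inserts $e^{m/2-2\|z\|^2}\ge1$ and extends the integral to $\mathbb R^m$.

The difference $|\sqrt{v_g}-\sqrt{\hat v_g}|$ is at most the Euclidean distance between $(\sqrt{p_g},\sqrt{1-p_g})$ and $(\sqrt{\hat p_g},\sqrt{1-\hat p_g})$, whose square is at most $\kappa_g$. Thus $v_g\le2\hat v_g+2\kappa_g$. Since $\sum_g\kappa_gx_gx_g^\top$ has trace $2\Lambda$, the arithmetic-geometric mean inequality gives

$$\det(I+\Sigma)\le2^m(1+2\Lambda/m)^m\det(I+\hat\Sigma).$$

Combining these bounds with Jensen's inequality,

$$E\Lambda/m\le\log(\sqrt2\,\pi e)+\tfrac12\log(1+2E\Lambda/m).$$

This forces $E\Lambda\le4m$, and Pinsker's inequality gives (B.1).

#### Final step

Let $R$ be the maximum of $|\sum_{g\in\mathcal G}(y_g-p_g)|$ over sets $\mathcal G=\{g:x_g^\top\nu>\theta\}$ with $\nu\in\mathbb R^m$ and $\theta\in\mathbb R$. For $N$ independent centered variables bounded by one, such a maximum over a class of VC dimension $d\ge1$ has second moment at most $CdN$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). Here $d\le m+1$, so $ER^2\le CmN$.

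Because $\hat p$ is a limit of Bradley-Terry probability vectors, this class contains all sets $\{g:\hat p_g>\theta\}$ and $\{g:\hat p_g<\theta\}$. Also, by (B.1), $R'=\sum_g|\hat p_g-p_g|$ satisfies $ER'^2\le2mN$.

List each game in both orientations, with indices $a,b\in\{1,\dots,2N\}$, and define

$$Q(v,u)=\frac1{2N^2}\sum_{a,b}v_a\operatorname{sgn}(u_a-u_b).$$

Then $\hat c^{w\ell}=1/2+Q(y,\hat p)$ and $|Q(y-p,\hat p)|\le4R/N$. Pairing the terms $(a,b)$ and $(b,a)$ shows that $Q(v,u)\le Q(v,v)$. It follows that

$$0\le Q(p,p)-Q(p,\hat p)\le Q(p-\hat p,p)-Q(p-\hat p,\hat p)\le4R'/N.$$

So $\hat c^{w\ell}$ is within $4(R+R')/N$ of the constant $1/2+Q(p,p)$, which proves the first claim.

Similarly, $\omega=1/2+N^{-1}\sum_g(y_g-1/2)\operatorname{sgn}(\hat p_g-1/2)$ is within $2(R+R')/N$ of $\bar q=N^{-1}\sum_gq_g\in[1/2,F(B)]$. When $|\omega-\bar q|\le\{1-F(B)\}/2$, formula (2.2) makes $\hat c^{sw}$ a Lipschitz function of $(\hat c^{w\ell},\omega)$, with constant depending only on $B$. The complementary event has probability $O_B(m/N)$, and $\hat c^{sw}$ is bounded. This proves the second claim. ∎
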